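# A Short Proof of the Approximation Bound for Dependable Dimensioning and Placement in Mobile Edge Clouds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao and Dán studied how to dimension an edge cloud and place services in it at minimum energy, so that stateful and critical services survive the failure of any one node. In their model each running service takes one unit of capacity, and nodes can be opened in identical copies. They bounded the energy of their algorithm's output by $3H_n$ times the optimum, where $n$ counts services and replicas and $H_n$ is the $n$th harmonic number. We give a short, self-contained proof by a direct charging argument. It yields the stronger bound $3H_m$ for the same algorithm, where $m$ is the smaller of $n$ and the largest node capacity. The published placement rule can put a service and its replica on the same node, and we show that a round-robin rule ensures feasibility within the same bound. A variant of the algorithm has ratio $2H_m$.**

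## I. Introduction

Mobile edge computing (MEC) allows virtualized services (VSs) to run close to the devices they serve. Some VSs have to survive a node failure, and therefore need a standby instance or a running replica. An operator must then decide which nodes to open and where to put every instance, subject to latency and capacity limits.

Zhao and Dán [1] formulated this task as the resource dimensioning and placement (RDP) problem. Their main result [1, Lemma 4] states that their LRA algorithm returns a solution with energy at most $3H_{|\mathcal F|}$ times the optimum, where $\mathcal F$ is the set of VSs, including replicas. The proof goes through three auxiliary problems: a Lagrangian relaxation, a truncated version of the relaxation, and a facility location problem with delay and compatibility constraints. Three propositions connect these problems, and an appendix analyzes a greedy algorithm for the last one.

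In this paper we prove the bound in the same model without any auxiliary problem. We charge the energy of the computed solution to the VSs, and add up the charges over each node of an optimal solution. The proof (Theorem 1) consists of these two steps and invokes no other result. Since a node hosts no more VSs than its capacity, it also shows that the harmonic sum can be cut off at the largest capacity. With the capacities of at most 16 used in the simulations of [1], the guarantee for $|\mathcal F|=500$ improves from more than 20.3 to less than 10.2. We also prove feasibility, which requires a change to the published placement rule.

Section II discusses earlier work, Section III states the problem, and Section IV gives a brief proof of its NP-hardness. Section V presents the algorithm and the proof of the bound, and Section VI concludes.

## II. Related Work

The closest work is [1], and we are not aware of another proof of its bound. The model, the prices used by the greedy algorithm, and the idea of opening one spare node per location and node type all come from [1]. The first step of our proof is a condensed form of the node count in [1, (31)–(35)]. The second step replaces Propositions 2–4, Lemma 3 and the appendix of [1].

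The technique of the second step is the classical set-by-set analysis of greedy set cover. Harmonic bounds in terms of the largest set are due to Johnson [2] and Lovász [3], and to Chvátal [4] for weighted sets. Hochbaum [5] applied the greedy algorithm to facility location. Our observation is that this analysis can be carried out directly on the nodes of an optimal RDP solution. Doing so makes the relaxations unnecessary, and retains the capacity limits that they remove.

Also related is facility location with soft capacities. Absorbing a capacity into a cost per client goes back to Jain and Vazirani [6], and was developed further in [7]. Alfandari [8] gave a greedy $(1+\epsilon)H_n$-approximation for the non-metric problem with $n$ clients, without failures. Finally, our placement rule spreads the capacity of one spare node over a group of nodes. This idea is known from disk arrays as distributed sparing [9], and related packings of primary and standby instances are studied in [10].

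## III. System Model and Problem Formulation

We state the integer program of [1] in terms of sets.

### A. Services and Nodes

The set $\mathcal F$ consists of stateless VSs, stateful VSs, critical VSs, and one replica of each critical VS. Every member of $\mathcal F$ needs one *primary* instance. A stateful VS also needs one *secondary* instance.

The nodes of one hardware type at one location are identical. We call them a *pool*, and denote the set of pools by $\mathcal K$. A node of pool $k$ has integer capacity $\omega_k\ge1$. It consumes energy $p_k\ge0$ when open, and a further $p_{f,k}\ge0$ if it runs the primary instance of $f$.

The latency from a VS to a pool is the wireless latency to its base station plus the shortest-path latency from there to the pool. Let $\mathcal F_k$ be the set of VSs whose delay requirement pool $k$ meets. We assume that every VS belongs to some $\mathcal F_k$, as otherwise no solution exists. As in [1], pool $k$ has $\lceil|\mathcal F_k|/\omega_k\rceil+1$ nodes available. Our proofs are unchanged if more are available.

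### B. Placement Constraints

A solution opens nodes and places every instance on an open node. Let $k(i)$ be the pool of node $i$, and $P_i$ the set of VSs whose primary instance is on $i$. The solution is *feasible* if the following hold.

- **(C1) Latency.** Every instance of $f$ is in a pool $k$ with $f\in\mathcal F_k$.
- **(C2) Separation.** The two instances of a stateful VS are on different nodes, and so are a critical VS and its replica.
- **(C3) Capacity.** For all open nodes $i$ and $j$, the number of VSs in $P_j$ with a secondary instance on $i$ is at most $\omega_{k(i)}-|P_i|$.

Constraint (C3) lets node $i$ take over its share of the load when node $j$ fails. It implies $|P_i|\le\omega_{k(i)}$.

### C. Energy Consumption and Problem Formulation

A node of pool $k$ that runs the primary instances of a set $S$ consumes

$$e(k,S)=p_k+\sum_{f\in S}p_{f,k}.$$

The RDP problem asks for a feasible solution that minimizes

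$$E=\sum_{i\text{ open}}e(k(i),P_i).$$

We denote the minimum by $\mathrm{Opt}$, and write

$$m=\min\{|\mathcal F|,\ \max_k\omega_k\},\qquad H_m=1+\tfrac12+\dots+\tfrac1m .$$

## IV. Complexity Analysis

For completeness, we derive the hardness result of [1] directly from minimum set cover. That problem asks for the fewest members of a given family of sets that cover its union $U$, and is NP-hard [11].

**Proposition 1.** *The RDP problem is NP-hard.*

*Proof.* Create a stateless VS with its own base station for each element, and a location for each set. Link each base station to each location, with latency 1 if the element belongs to the set and 2 otherwise. Let wireless latencies be 0 and delay requirements be 1. Use one node type, with $\omega_k=|U|$, $p_k=1$ and $p_{f,k}=0$. The sets $\mathcal F_k$ are then the given sets. The pools used by a feasible solution form a cover of size at most $E$. Conversely, opening one node for each set of a cover gives a feasible solution whose energy is the size of the cover. □

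## V. Approximation Algorithm and Its Analysis

The algorithm first assigns VSs to pools, and then places them on nodes. We describe the two stages before proving the bound.

### A. Assignment to Pools

A *batch* is a pair $(k,S)$ with $\emptyset\ne S\subseteq\mathcal F_k$. Its *price* is

$$w(k,S)=\Big(2+\frac{|S|}{\omega_k}\Big)p_k+3\sum_{f\in S}p_{f,k}.\tag{1}$$

Algorithm 1 repeatedly selects the batch with the lowest price per VS, breaking ties arbitrarily. Its output is an *assignment*, that is, a partition of $\mathcal F$ into possibly empty sets $A_k\subseteq\mathcal F_k$.

> **Algorithm 1: Greedy assignment**
>
> 1. Set $\Omega=\mathcal F$, and $A_k=\emptyset$ for all $k$.
> 2. While $\Omega\neq\emptyset$, select a batch $(k,S)$ with $S\subseteq\Omega$ that minimizes $w(k,S)/|S|$, and move $S$ from $\Omega$ to $A_k$.

We say that a solution *realizes* an assignment if, for every pool $k$,

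- the primary instances of $A_k$ are in pool $k$, and
- at most $\lceil|A_k|/\omega_k\rceil+1$ nodes of pool $k$ are open, and none if $A_k=\emptyset$.

**The LRA algorithm:** With the multipliers chosen in [1], LRA uses opening costs $2p_k/3$ and service costs $p_{f,k}+p_k/(3\omega_k)$. The quantity that it minimizes in each iteration [1, (21)] is thus $w(k,S)/(3|S|)$, so its greedy stage is Algorithm 1. LRA then puts the primary instances of $A_k$ on $\lceil|A_k|/\omega_k\rceil$ nodes of pool $k$, and opens at most one more node in each pool in use [1, Algorithms 2 and 3]. Hence its output realizes the assignment computed by Algorithm 1.

### B. Placement of the Instances

As published, LRA can violate (C2). Consider a single pool with $\omega_k=2$, and let $\mathcal F$ consist of a critical VS and its replica. LRA puts both on one node and never moves them. The following rule avoids this, and needs none of the bipartite matchings computed by LRA.

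**Lemma 1.** *Every assignment is realized by a feasible solution, which can be constructed in polynomial time.*

*Proof.* Consider a pool with $A_k\ne\emptyset$, and let $r=\lceil|A_k|/\omega_k\rceil$. Open $r+1\ge2$ nodes, which are available because $A_k\subseteq\mathcal F_k$. List $A_k$ so that a critical VS and its replica are adjacent whenever both occur, and deal the list to the nodes in cyclic order. Adjacent VSs land on different nodes, and no node receives more than $\lceil|A_k|/(r+1)\rceil\le\omega_k$ primary instances.

For any of these nodes $j$, the free capacity of the other $r$ nodes totals

$$r\omega_k-(|A_k|-|P_j|)\ge|P_j|.$$

We can therefore put the secondary instances of the stateful VSs in $P_j$ on distinct free units of those nodes. We do this independently for each $j$, since (C3) concerns one failed node at a time. All instances of VSs in $A_k$ stay in pool $k$, so treating every pool in this way satisfies (C1)–(C3). □

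### C. Approximation Ratio Bound

We now prove the main result. Since $m\le|\mathcal F|$, it contains [1, Lemma 4].

**Theorem 1.** *Every solution that realizes the assignment computed by Algorithm 1 satisfies*

$$E\le3H_m\cdot\mathrm{Opt}.$$

*This includes the output of LRA and the feasible solution of Lemma 1.*

*Proof.* When a batch $(k,S)$ is selected, charge $\pi_f=w(k,S)/|S|$ to each $f\in S$. Every VS is charged exactly once.

*The charges cover the energy.* If $A_k\neq\emptyset$, then $A_k$ is the disjoint union of one or more selected sets. Adding their prices gives

$$\sum_{f\in A_k}\pi_f\ \ge\ \Big(2+\frac{|A_k|}{\omega_k}\Big)p_k+\sum_{f\in A_k}p_{f,k}.$$

The right side is at least the energy consumed in pool $k$, because $\lceil x\rceil+1\le x+2$. The pools with $A_k=\emptyset$ consume nothing, so $E\le\sum_f\pi_f$.

*The optimum bounds the charges.* Take an open node of an optimal solution, with pool $k$ and set of primary instances $P$. Then $P\subseteq\mathcal F_k$ and $|P|\le\omega_k$, so $|P|\le m$. Number the members of $P$ as $f_1,f_2,\dots$ in the reverse of the order in which Algorithm 1 assigns them, breaking ties arbitrarily. At the start of the iteration that assigns $f_j$, all of $S=\{f_1,\dots,f_j\}$ is unassigned, so $(k,S)$ could be selected. Since $j\le\omega_k$, the coefficient of $p_k$ in (1) is at most 3. Therefore

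$$\pi_{f_j}\le\frac{w(k,S)}{j}\le\frac{3\,e(k,P)}{j}.\tag{2}$$

Summing (2) over $j$ gives $\sum_{f\in P}\pi_f\le3H_m\,e(k,P)$. Summing over the open nodes of the optimal solution gives $\sum_f\pi_f\le3H_m\cdot\mathrm{Opt}$. □

The same proof gives a better constant if the greedy stage fills one node at a time.

**Corollary 1.** *Restrict Algorithm 1 to batches with $|S|\le\omega_k$, and replace the price (1) by $2e(k,S)$. Then every solution that realizes the resulting assignment satisfies $E\le2H_m\cdot\mathrm{Opt}$.*

*Proof.* A pool that receives $b\ge1$ batches has $|A_k|\le b\omega_k$, and hence at most $b+1\le2b$ open nodes. Its charges total $2bp_k+2\sum_{f\in A_k}p_{f,k}$, so they cover its energy. The batches used in (2) have size at most $\omega_k$ and can still be selected, so (2) holds with 2 in place of 3. □

It remains to bound the running time.

**Lemma 2.** *Given the sets $\mathcal F_k$, both versions of Algorithm 1 can be run with $O(|\mathcal K||\mathcal F|^2)$ arithmetic operations.*

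*Proof.* Sort each $\mathcal F_k$ once in increasing order of $p_{f,k}$. Among the unassigned batches of pool $k$ and size $s$, a cheapest one consists of the first $s$ members of $\mathcal F_k\cap\Omega$. One scan of each list therefore finds the batch to select. Each iteration assigns at least one VS, so there are at most $|\mathcal F|$ iterations. □

Followed by the placement of Lemma 1, the two versions thus return feasible solutions in polynomial time, with approximation ratios at most $3H_m$ and $2H_m$, respectively.

## VI. Conclusion

We have proved the approximation bound of Zhao and Dán from two properties of the greedy prices. They pay for all opened nodes, including the spares, and on a set that fits on one node they are at most three times that node's energy. The argument also bounds the ratio in terms of node capacity alone, and a round-robin placement makes the solution feasible. The placement rule relies on the unit resource demands of the model, and would have to be reconsidered for services of different sizes.
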